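# The optimal number of minibatch iterations for stochastic convex programs with a separation oracle and exact values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs in $\mathbb R^n$ whose constraints are supplied by a separation oracle. An iteration gives one exact function value and a minibatch of $r$ unbiased subgradients with arbitrary sub-Gaussian noise of size $\sigma$. Let $D$ be the diameter of the domain, $\varepsilon$ the accuracy, and $S=\sigma D/\varepsilon$. When the functions may vary by at least $n^2\varepsilon$, we prove that the optimal number of iterations is, up to logarithmic factors,
$$\min\{n^2,\ n+n(S^2/r)^{1/3}+S^2/r\}.$$
The upper bound covers the unconstrained setting of the minibatch ellipsoid method of Gladin and Zaynullina. It replaces their $\widetilde O(n^2)$ iterations with batch size $\widetilde O(S^2)$ by $\widetilde O(n^{3/2})$ iterations with batch size $\widetilde O(1+S^2/n^{3/2})$. The lower bound holds for all randomized methods. It uses linear constraints with noisy gradients and is not claimed for unconstrained problems.

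**Keywords:** stochastic optimization, cutting-plane methods, minibatching, separation oracle, lower bounds.

## Introduction

Many learning and planning problems ask for the minimum of a convex risk subject to bounds on other risks:
$$\min_{z\in Q} f(z)\quad\text{subject to}\quad h_\omega(z)\le 0,\ \ \omega\in\Omega. \tag{1}$$
The functions are expectations, so their subgradients are estimated by sampling. The family $\Omega$ may be too large to list, in which case an oracle looks for a violated constraint.

Let $f_*$ be the optimal value. We call $z\in Q$ an *$\varepsilon$-solution* if $f(z)\le f_*+\varepsilon$ and $h_\omega(z)\le\varepsilon$ for all $\omega$. A random point is an *$(\varepsilon,\beta)$-solution* if this holds with probability at least $1-\beta$.

The cost of stochastic gradient descent is polynomial in the Lipschitz constant. Cutting-plane methods avoid this dependence. For $\Omega=\varnothing$, [Gladin, Zaynullina, 2020] proved that the ellipsoid method needs $\widetilde O(n^2)$ iterations with minibatches of size $\widetilde O(S^2)$. Their algorithm selects its output using exact function values. Their argument also applies to (1), if one cuts with a minibatch subgradient of a violated constraint.

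Faster cutting-plane methods give $\widetilde O(n)$ iterations at the same batch size [Gladin et al., 2022; Obozov, Gasnikov, 2026]. The total is then $\widetilde O(n+nS^2)$ stochastic subgradients. For unconstrained problems with isotropic noise, $\widetilde O(n+S^2)$ suffice [Marsden et al., 2025]; see also [Tyurin et al., 2026]. At the other extreme, $\widetilde O(n^2)$ exact values minimize a convex function without any subgradients [Protasov, 1996].

This paper determines the trade-off between iterations and batch size for (1) under arbitrary sub-Gaussian noise. Exact values play a central role. With $K$ of them, the error of an average of $K$ minibatches, in any fixed direction, can be reduced from order $K^{-1/2}$ to order $K^{-1}$, up to a logarithm. A lower bound shows that the resulting method is optimal up to logarithmic factors.

## Problem statement and results

Let $n\ge2$, and let $Q\subset\mathbb R^n$ be a known compact convex set with nonempty interior and diameter at most $D$. Problem (1) is assumed feasible. Each of its functions is continuous and convex, and varies by at most $B\ge\varepsilon$ on $Q$. The parameters $D,B,\sigma$ are known.

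In one *iteration* the method chooses $z\in Q$, and two things happen.

1. The separation oracle names a constraint of its choice with $h_\omega(z)>\varepsilon$, or reports that there is none.
2. The method selects a function $\varphi$, either $f$ or a constraint named so far. It receives $\varphi(z)$ and $r$ independent stochastic subgradients $\tilde g$. Their mean $g\in\partial\varphi(z)$ depends only on $\varphi$ and $z$, and
$$\mathbb E\exp\big(\|\tilde g-g\|^2/\sigma^2\big)\le e. \tag{2}$$

We count iterations and do not count arithmetic operations. Norms are Euclidean, and $\|v\|_\Sigma^2=v^\top\Sigma v$. Put
$$S=\frac{\sigma D}{\varepsilon},\qquad \lambda=\ln\frac{4B}{\varepsilon},\qquad N_*=\min\Big\{n^2,\ n+n\Big(\frac{S^2}{r}\Big)^{1/3}+\frac{S^2}{r}\Big\}.$$

Theorem 1 finds an $(\varepsilon,\beta)$-solution in
$$O\big(N_*\,\lambda\ln(n\lambda)\ln(2/\beta)\big)$$
iterations. Theorem 2 shows that, for large $n$ and $B\ge n^2\varepsilon$, an $(\varepsilon,1/2)$-solution requires
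$$\Omega(N_*/\ln n)$$
iterations. Up to logarithms, there are thus four regimes.

| Batch size | Optimal number of iterations |
|---|---|
| $r\ge S^2$ | $n$ |
| $S^2/n^{3/2}\le r\le S^2$ | $n(S^2/r)^{1/3}$ |
| $S^2/n^2\le r\le S^2/n^{3/2}$ | $S^2/r$ |
| $r\le S^2/n^2$ | $n^2$ |

In particular, a method that solves (1) in $\widetilde O(n)$ iterations cannot substantially reduce the batch size of Gladin and Zaynullina. For $S\ge n^{3/4}$, the fewest iterations compatible with $\widetilde O(S^2)$ stochastic subgradients in total is $\widetilde\Theta(n^{3/2})$.

Theorem 1 includes the case $\Omega=\varnothing$, while Theorem 2 needs constraints. Theorem 2 therefore does not settle Open Problem 1 of [Marsden et al., 2025], which concerns the rate $\widetilde O(n+S^2)$ for unconstrained problems.

## Proof of convergence

We use three known facts.

**Lemma 1.**

(a) [Juditsky, Nemirovski, 2008; Gladin, Zaynullina, 2020, Lemma 2]. Under (2), the error of a minibatch average of size $r$ exceeds $(\sqrt2+\sqrt{6t})\sigma/\sqrt r$ with probability at most $e^{-t}$.

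(b) [Brascamp, Lieb, 1976]. A density proportional to $e^{-\mu\|u-z_0\|^2/2}$ times a log-concave function has covariance at most $I/\mu$.

(c) [Lovász, Vempala, 2007, §5]. A real log-concave random variable $X$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\mathbb P(X\ge0)\ge1/e$ and $\mathbb P(|X|>t)\le e^{1-t}$.

By (a) and a union bound, the errors $e_j$ of at most $M$ adaptively placed minibatches satisfy
$$\mathbb E\max_j\|e_j\|^2\le(16+12\ln M)\sigma^2/r. \tag{3}$$
Part (c) gives $\mathbb E|X|^p\le e\,p!$ and hence
$$\mathbb P(X\ge1/4)>1/10,\qquad \mathbb Ee^{tX}\le e^{6t^2}\quad(|t|\le1/2). \tag{4}$$

The next lemma is the source of the improvement. It corrects each new sample on the subspace in which the earlier samples disagreed.

**Lemma 2.** Let $g_0,\dots,g_K$ be independent random vectors with mean $g$. Let $P_j$ be the orthogonal projector onto $\operatorname{span}(g_1-g_0,\dots,g_j-g_0)$, with $P_0=0$. Put
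$$\bar g=\frac1K\sum_{j=1}^K\big[P_{j-1}g+(I-P_{j-1})g_j\big].$$
Then $\|\bar g-g\|\le\max_j\|g_j-g\|$, and for every fixed vector $d$,
$$\mathbb E\langle\bar g-g,d\rangle^2\le\frac{4\|d\|^2}{K^2}\,\mathbb E\max_j\|g_j-g\|^2 .$$
The vector $\bar g$ is determined by the samples and at most $K-1$ inner products of $g$ with orthonormal vectors.

*Proof.* We have $\bar g-g=K^{-1}\sum_j(I-P_{j-1})(g_j-g)$, which gives the first bound.

The vectors $v_j=(I-P_{j-1})(g_j-g_0)$ are the Gram–Schmidt vectors of the differences, so they are pairwise orthogonal. For $X_j=\langle v_j,d\rangle$, Bessel's inequality gives
$$\sum_jX_j^2\le\|d\|^2\max_j\|v_j\|^2\le4\|d\|^2\max_j\|g_j-g\|^2.$$
Also
$$K\langle\bar g-g,d\rangle=\sum_j\big(X_j-\mathbb E[X_j\mid g_0,\dots,g_{j-1}]\big).$$
The second moment of this martingale is at most $\mathbb E\sum_jX_j^2$. For the last claim, normalize the nonzero vectors among $v_1,\dots,v_{K-1}$. ∎

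The inner products will come from finite differences at a randomly perturbed point, a device used in [Lee et al., 2018]. Recall that $g$ is a *$\delta$-subgradient* of $\varphi$ at $c$ if $\varphi(u)\ge\varphi(c)+\langle g,u-c\rangle-\delta$ for all $u\in Q$.

**Lemma 3.** Let $c\in\operatorname{int}Q$ and $\delta,\gamma,\beta'>0$. One can choose a random point $z$ and a step $t>0$, with the $t$-ball around $z$ inside $Q$, so that the following holds for each convex $\varphi$ that varies by at most $B$ on $Q$. Every $g\in\partial\varphi(z)$ is a $\delta$-subgradient at $c$. With probability at least $1-\beta'$, all such $g$ and all unit vectors $v$ satisfy
$$\Big|\frac{\varphi(z+tv)-\varphi(z)}t-\langle g,v\rangle\Big|\le\gamma.$$

*Proof.* Let $Q$ contain the ball of radius $2\rho$ around $c$. On the concentric ball of radius $\rho$, the function $\varphi$ is Lipschitz with constant $L=B/\rho$. Choose $\alpha>0$ with $2\alpha\sqrt n\le\min(\rho,\delta/L)$, and draw $z$ uniformly from $c+[-\alpha,\alpha]^n$. The first claim follows from $2L\|z-c\|\le\delta$.

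For $0<h\le\alpha$ and the coordinate vectors $e_j$, put
$$b_j=h^{-1}\big[\varphi(z+he_j)+\varphi(z-he_j)-2\varphi(z)\big]\ge0 .$$
The integral of $b_j$ over the $j$th coordinate telescopes to two integrals of a difference quotient over intervals of length $h$. Hence $\mathbb Eb_j\le Lh/\alpha$.

The function $R(d)=\varphi(z+d)-\varphi(z)-\langle g,d\rangle$ is convex and nonnegative, and $R(\pm he_j)\le hb_j$. Take $t=h/\sqrt n$. Then $\|tv\|_1\le h$, so $R(tv)/t\le\sqrt n\sum_jb_j$. Markov's inequality proves the second claim when $h$ is small enough. ∎

The algorithm combines the center-of-gravity method with exponential weights. Gaussian-weighted centroids have been used before, for example in [Bubeck et al., 2020]. For an integer $1\le K\le\sqrt n$, set
$$G=\varepsilon\sqrt K,\qquad\eta=\frac{10^{-4}}{K\varepsilon},\qquad\nu=\frac{10^{-4}\varepsilon K^{3/2}}D,$$
$$N_0=\lceil10^6nK\lambda\rceil,\qquad r_0=\big\lceil(16+12\ln N_0)\sigma^2/\nu^2\big\rceil .$$

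**Algorithm 1.** All minibatches have size $r_0$.

1. Fix $z_0\in Q$. Let $W$ be the probability density on $Q$ proportional to $\exp(-n\|u-z_0\|^2/(2D^2))$. Set $\Phi=0$.
2. While $\Phi<5n\lambda$, repeat the following.
   - Compute the mean $c$ and covariance $\Sigma$ of $W/\int W$.
   - Query $c$. Let $\varphi$ be the named constraint, or $f$ if there is none. Record $\varphi(c)$.
   - Draw $z$ as in Lemma 3, with $\delta=\varepsilon/8$, $\gamma=\nu/(K\sqrt n)$ and $\beta'=1/(16N_0)$. Obtain a minibatch subgradient $g'$ of $\varphi$ at $z$.
   - *Gradient step*, if $\|g'\|_\Sigma\le10G$. Obtain a fresh minibatch subgradient $\hat g$ at $z$. Multiply $W(u)$ by $\exp(-\eta\langle\hat g,u-c\rangle)$. Add $\eta\varepsilon/4$ to $\Phi$.
   - *Cut*, otherwise. Obtain $K+1$ fresh minibatch subgradients at $z$. Form the vector of Lemma 2 with finite differences in place of the inner products, and call it $\hat g$. Multiply $W(u)$ by $\exp(-\langle\hat g,u-c\rangle_+/G)$. Add $1/20$ to $\Phi$.
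3. Among the centers at which no constraint was named, return one with the least value of $f$. If there is none, return $z_0$.

**Theorem 1.** Algorithm 1 makes $O(nK\lambda)$ iterations with batch size $O(1+S^2K^{-3}\ln(n\lambda))$ and returns an $(\varepsilon,1/4)$-solution of (1). For every batch size $r\ge1$ and every $\beta\in(0,1)$, an $(\varepsilon,\beta)$-solution can be found in $O(N_*\lambda\ln(n\lambda)\ln(2/\beta))$ iterations.

*Proof.* At termination $\Phi\le6n\lambda$. There are therefore $p\le2.4\cdot10^5nK\lambda$ gradient steps and $q\le120n\lambda$ cuts. They use at most $3p+(2K+2)q\le N_0$ iterations.

Let $z_*$ solve (1), and put $\mathcal L=z_*+\frac{\varepsilon}{2B}(Q-z_*)$. On $\mathcal L$ we have $f\le f_*+\varepsilon/2$ and $h_\omega\le\varepsilon/2$. The initial mass of $\mathcal L$ is at least $e^{-n/2}(\varepsilon/2B)^n\ge e^{-n\lambda}$. Let $\pi$ be the initial distribution conditioned on $\mathcal L$, and let $\bar u$ be its mean.

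In each pass, write $g$ for the mean subgradient at $z$. In a cut, write $\bar g$ for the vector of Lemma 2 with exact inner products. Define
$$Y_1=\eta\sum_{\text{gradient steps}}\langle\hat g-g,c-\bar u\rangle,\qquad Y_2=\frac1G\sum_{\text{cuts}}\int|\langle\bar g-g,u-c\rangle|\,\pi(du).$$
Each of the following four statements fails with probability at most $1/16$.

- All minibatch errors are at most $4\nu$. This follows from (3) and Markov's inequality.
- All finite differences have error at most $\gamma$, so $\|\hat g-\bar g\|\le\nu/K$ in every cut. Lemma 3 applies because $z$ is drawn after $\varphi$ is selected.
- $|Y_1|\le n\lambda$. Indeed, $Y_1$ is a sum of martingale differences, and $\mathbb EY_1^2\le N_0\eta^2\nu^2D^2=10^{-16}N_0K\le(n\lambda)^2/16$.
- $Y_2\le n\lambda$. By Lemma 2 and (3), each summand of $Y_2$ has conditional mean at most $2\nu D/(KG)=2\cdot10^{-4}$, so $\mathbb EY_2\le0.024\,n\lambda$.

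Assume that all four hold. Lemma 1(b) gives $\Sigma\preceq(D^2/n)I$. Since $K\le\sqrt n$, both $\|g'-g\|_\Sigma$ and $\|\hat g-g\|_\Sigma$ are at most $5\nu D/\sqrt n\le G$.

In a gradient step, $\|\hat g\|_\Sigma\le12G$. By (4), the mass $\int W$ is multiplied by at most $\exp(864\eta^2G^2)\le\exp(\eta\varepsilon/8)$.

In a cut, $\|\hat g\|_\Sigma\ge8G$. By (4), at least a tenth of the mass lies where $\langle\hat g,u-c\rangle\ge2G$. The mass is thus multiplied by at most $1-(1-e^{-2})/10\le e^{-1/20}$. At termination,
$$\ln\int W\le p\eta\varepsilon/8-q/20. \tag{5}$$

Suppose that no center is an $\varepsilon$-solution. In every pass, $\varphi(c)-\varphi(u)\ge\varepsilon/2$ for $u\in\mathcal L$, and so $\langle g,c-u\rangle\ge3\varepsilon/8$. Restrict the integral of $W$ to $\mathcal L$ and apply Jensen's inequality:
$$\ln\int W\ge-n\lambda+\frac{3p\eta\varepsilon}8-|Y_1|-Y_2-\frac{q\nu D}{KG}\ge\frac{3p\eta\varepsilon}8-4n\lambda .$$
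Together with (5), this gives $\Phi=p\eta\varepsilon/4+q/20\le4n\lambda$, contradicting the stopping rule. Hence some center is an $\varepsilon$-solution, and then so is the output.

For a prescribed $r$, assemble each minibatch from $\lceil r_0/r\rceil$ iterations and take
$$K=\max\big\{1,\min\{\lfloor(S^2/r)^{1/3}\rfloor,\lfloor\sqrt n\rfloor\}\big\}.$$
This gives $O\big((n+n(S^2/r)^{1/3}+S^2/r)\lambda\ln(n\lambda)\big)$ iterations.

To obtain $O(n^2\lambda)$ iterations instead, take $K=1$ and let $g'=\hat g$ be the vector of finite differences in all $n$ coordinates. With probability at least $15/16$, all these vectors have error at most $\nu$. The gradient steps then contribute an error of at most $N_0\eta\nu D\le n\lambda$, and the cuts at most $q\nu D/G\le n\lambda$. The same contradiction follows.

Finally, make $O(\ln(2/\beta))$ independent runs and apply step 3 to all their centers. ∎

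## Proof of the lower bound

In all examples $f=0$, the set $Q$ is a ball centered at the origin, and the constraints are affine. The oracle names the first $\varepsilon$-violated constraint in a fixed order. Rescaling preserves $S$ and $B/\varepsilon$, so we take $\varepsilon=1$ and choose the radius of $Q$ freely. Throughout, $n$ exceeds an absolute constant.

We fix the internal randomness of the method and average over it at the end. We may assume that its last iteration queries its output. Let $N$ be the number of iterations and $T=Nr$. The noise is $\mathcal N(0,\gamma^2I_k)$ on $k\ge2$ of the coordinates, with $\gamma^2=\sigma^2/(2k)$. Condition (2) holds because $(1-1/k)^{-k/2}\le2$.

A *word* is a sequence of $N$ possible replies of the separation oracle. In the *simulated run* for a word, the method receives these replies whether or not they are true. Values and stochastic gradients are computed correctly. The real run coincides with one of the simulated runs.

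### The term $n(S^2/r)^{1/3}$

Let $32\le k\le n/2$, $m=n-k$ and $z=(x,y)\in\mathbb R^k\times\mathbb R^m$. Let $Q$ have radius $2\sqrt k$, and put $\tau^2=2e^{24}$. Draw independent rows $a_1,\dots,a_m\sim\mathcal N(0,2\tau^2I_k)$ of a matrix $A$, and independent uniform signs $s_1,\dots,s_k$. The constraint functions, in order, are
$$\pm\big(\tau n\,y_i-\langle a_i,x\rangle\big),\qquad i=1,\dots,m, \tag{6}$$
$$\pm\tau\sqrt k\,(x_j-s_j),\qquad j=1,\dots,k. \tag{7}$$
The noise acts on the $x$-coordinates, so $\gamma^2=S^2/(32k^2)$.

To discover the constraints (7), a method must nearly satisfy (6) at many well-separated points. We show that this takes either many iterations or many samples of the rows. Placing a matrix barrier in front of a sequentially revealed problem follows the memory lower bound of [Marsden et al., 2022]. The graph of a matrix also appears in the arithmetic lower bounds of [Obozov, Gasnikov, 2026].

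Call a sequence of $k+1$ queried points $(x^{(j)},y^{(j)})$, $0\le j\le k$, *rich* if it satisfies three conditions:

- the points are in chronological order, with repetitions allowed;
- all functions (6) are at most $1$ at each point;
- $\det(I+\tau^2X^\top X)\ge e^{6k}$, where $X$ has columns $x^{(0)},\dots,x^{(k)}$.

**Lemma 4.** The probability that the method succeeds without producing a rich sequence is at most $e^{-k/8}$.

*Proof.* Fix $A$ and the noise. Let $(x^{(j)},y^{(j)})$ be the first query at which the functions (6) and the first $j$ pairs in (7) are all at most $1$. No later constraint has been named before this query. Its existence and its location are therefore determined by $s_1,\dots,s_j$. On success all these points exist, and
$$\|x^{(j)}_{\le j}-s_{\le j}\|\le1/\tau, \tag{8}$$
where the subscript denotes the first $j$ coordinates.

Put
$$V_{i,j}=I_i+\tau^2\sum_{l=0}^jx^{(l)}_{\le i}\big(x^{(l)}_{\le i}\big)^\top,\qquad\Delta_j=\det V_{j,j},\qquad\Delta_0=1 .$$
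The matrix $V=V_{j,j-1}$ is determined by $s_1,\dots,s_{j-1}$ and has leading block $V_{j-1,j-1}$. Let $v\ge1$ be the Schur complement of this block. Block elimination gives
$$\det V=v\Delta_{j-1},\qquad\|s_{\le j}\|_{V^{-1}}^2\ge(s_j-\hat s_j)^2/v,$$
where $\hat s_j$ is a function of $s_1,\dots,s_{j-1}$. Set $\hat s_j=0$ if $x^{(j-1)}$ does not exist.

Call $j$ *good* if $|s_j-\hat s_j|\ge1$. Given the earlier signs, this has probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $k/4$ indices are good, except with probability $e^{-k/8}$.

The matrix determinant lemma gives
$$\Delta_j=v\Delta_{j-1}\big(1+\tau^2\|x^{(j)}_{\le j}\|_{V^{-1}}^2\big)\ge\Delta_{j-1}.$$
If $j$ is good, then (8) and $V\succeq I$ imply $\|x^{(j)}_{\le j}\|_{V^{-1}}\ge(v^{-1/2}-\tau^{-1})_+$. In that case
$$\Delta_j/\Delta_{j-1}\ge v+(\tau-\sqrt v)_+^2\ge\tau^2/2=e^{24}.$$
With $k/4$ good indices, $\det(I+\tau^2X^\top X)=\Delta_k\ge e^{6k}$. ∎

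**Lemma 5.** If $N\le nk/(16\ln n)$ and $T\le n\gamma^2/(8\tau^2)$, a rich sequence occurs with probability at most $e^{-n}$.

*Proof.* For each row $a_i$, generate in advance a table of independent samples from $\mathcal N(a_i,\gamma^2I_k)$. Answer gradient requests for the $i$th pair in (6) from successive entries of this table, with the appropriate sign.

Put $b=\lfloor2T/m\rfloor\le\gamma^2/(2\tau^2)$. In the real run, fewer than $m/2$ tables are read beyond their first $b$ entries.

Fix a word and a set $J$ of $\lceil m/2\rceil$ rows. Consider the simulated run, aborted if it reads beyond entry $b$ in a table from $J$. The real run coincides with an unaborted run of this kind for some word and some $J$.

Condition on the signs, the noise for the functions other than (6), the rows outside $J$ with their tables, and the first $b$ entries of the tables in $J$. The rows in $J$ are then independent Gaussian vectors with covariance $\tau_1^2I_k$, where
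$$\tau_1^{-2}=(2\tau^2)^{-1}+b\gamma^{-2}\le\tau^{-2}.$$
The simulated run learns more about them only through at most $N$ exact values. Each value is a linear measurement of one row, chosen using the past.

By induction on these measurements, the rows in $J$ remain independent and Gaussian given the whole simulated transcript. Row $i$ has covariance $\tau_1^2(I-\Pi_i)$, where $\Pi_i$ is an orthogonal projector of rank $p_i$ and $\sum_ip_i\le N$.

Now fix $k+1$ iteration numbers whose points satisfy the determinant condition. For $i\in J$, the vector
$$\zeta_i=\big(\tau n\,y_i^{(j)}-\langle a_i,x^{(j)}\rangle\big)_{j=0}^k$$
is conditionally Gaussian with covariance $\Gamma_i\succeq\tau^2X^\top(I-\Pi_i)X$. The matrix $\tau^2X^\top\Pi_iX$ has rank at most $p_i$ and norm at most $4\tau^2k(k+1)\le n^4-1$. Hence $\det(I+\Gamma_i)\ge e^{6k}n^{-4p_i}$. Whatever the mean of $\zeta_i$,
$$\mathbb P(\|\zeta_i\|_\infty\le1)\le e^{(k+1)/2}\,\mathbb Ee^{-\|\zeta_i\|^2/2}\le\frac{e^{(k+1)/2}}{\sqrt{\det(I+\Gamma_i)}}\le e^{-2k}n^{2p_i}.$$
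By independence, the chosen sequence is rich with conditional probability at most $e^{-km}n^{2N}$.

There are $(2n+1)^N$ words, at most $2^m$ sets $J$, and at most $2^{N+k}$ nondecreasing sequences of iteration numbers. The total probability is therefore at most
$$2^nn^{4N}e^{-kn/2}\le2^ne^{-kn/4}\le e^{-n}. \qquad ∎$$

**Corollary 1.** There is an absolute constant $c_0>0$ with the following property. Let $B\ge n^2\varepsilon$ and $32\le k\le n/2$. Every method that returns an $(\varepsilon,1/2)$-solution on all admissible problems has
$$N>\frac{nk}{16\ln n}\qquad\text{or}\qquad T>\frac{c_0nS^2}{k^2}.$$

*Proof.* Since $\mathbb E\|A\|_F^2=2\tau^2mk\le\tau^2n^2/2$, we have $\|A\|_F\le\tau n$ with probability at least $1/2$. On this event, $(s,As/(\tau n))$ is a feasible point of $Q$, and each constraint varies by $O(n^{3/2})\le n^2$. The problem is then admissible.

The method therefore succeeds with overall probability at least $1/4$. If both inequalities failed for $c_0=1/(256\tau^2)$, Lemmas 4 and 5 would bound this probability by $e^{-4}+e^{-n}$. ∎

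### The term $\min\{n^2,S^2/r\}$

The usual statistical bound $T=\Omega(S^2)$ does not allow exact values, so a separate argument is needed. We use independent linear forms whose sum must be learned, as in the lower bound for value oracles of [Kerger, 2026]. See [Dorn et al., 2026] for related gradient-free lower bounds.

**Lemma 6.** Let $B\ge n^2\varepsilon$. Every method that returns an $(\varepsilon,1/2)$-solution on all admissible problems has $N=\Omega(n^2/\ln n)$ or $T=\Omega(S^2)$.

*Proof.* Let $Q$ have radius $4$ and put $p=\lfloor n/4\rfloor$. Let $A$ be a $p\times n$ standard Gaussian matrix with rows $a_j$. The constraint functions are $\langle a_j,z\rangle+2$. The noise acts on all coordinates, so $\gamma^2=S^2/(128n)$.

The least singular value of $A$ is at least $\sqrt n-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$ [Davidson, Szarek, 2001]. Taking $t=\sqrt n/4$ shows that $Az=-2\cdot\mathbf 1$ has a solution in $Q$ with probability $1-o(1)$. With probability $1-o(1)$, each constraint also varies by at most $n^2$. The method therefore succeeds with overall probability at least $1/4$.

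Let $\bar A$, with rows $\bar a_j$, be the conditional mean of $A$ given the transcript. Success can be read from the last reply. On success, the output $z\in Q$ satisfies $\langle\bar a_j,z\rangle\le-1$ for every $j$, and so $\|\sum_j\bar a_j\|\ge p/4$.

Split each reply of the separation oracle into successive tests of single constraints. Every observation then concerns one row, selected using the past. The rows stay conditionally independent, and each observation changes the conditional mean of only one row. These martingales are therefore orthogonal, and
$$\mathbb E\|\bar A\|_F^2=\mathbb E\Big\|\sum_j\bar a_j\Big\|^2\ge p^2/64. \tag{9}$$

Let $U=\bar A/\|\bar A\|_F$. Regard it as a function of the transcript, equal to a fixed matrix of Frobenius norm $1$ wherever it is undefined. Jensen's inequality gives $\mathbb E\|\bar A\|_F^2\le\mathbb E\langle A,U\rangle^2$.

Fix a word, and append the exact measurement $\langle A,U\rangle$ to its simulated run. All observations in this run are adaptive linear measurements of $A\in\mathbb R^{pn}$, either exact or with Gaussian noise. After $t$ of them, the conditional law of $A$ is $\mathcal N(M_t,I-\Gamma_t)$ with $0\preceq\Gamma_t\preceq I$. Given the past, $\Gamma_t$ is known and $M_t-M_{t-1}\sim\mathcal N(0,\Gamma_t-\Gamma_{t-1})$.

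An exact scalar measurement increases $\operatorname{tr}\Gamma_t$ by at most $1$, and a noisy coordinate by at most $\gamma^{-2}$. The final $M$ and $\Gamma$ thus satisfy
$$\operatorname{tr}\Gamma\le H:=N+1+Tn/\gamma^2,\qquad\mathbb E\exp\big(\langle\theta,M\rangle-\tfrac12\theta^\top\Gamma\theta\big)=1\quad\text{for all }\theta.$$
Integrating over $\theta\sim\mathcal N(0,I)$ gives
$$1=\mathbb E\,\frac{\exp\big(\frac12M^\top(I+\Gamma)^{-1}M\big)}{\sqrt{\det(I+\Gamma)}}\ge e^{-H/2}\,\mathbb Ee^{\|M\|^2/4}.$$
Because of the appended measurement, $|\langle A,U\rangle|=|\langle M,U\rangle|\le\|M\|$.

Summing over the $(p+1)^N$ words, we obtain $\mathbb Ee^{\langle A,U\rangle^2/4}\le(p+1)^Ne^{H/2}$ for the real run. Jensen's inequality and (9) now give
$$p^2/64\le4N\ln(p+1)+2N+2+256\,Tn^2/S^2 ,$$
which proves the lemma. ∎

**Theorem 2.** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $B\ge n^2\varepsilon$, $\sigma,D>0$ and $r\ge1$. Every randomized method that returns an $(\varepsilon,1/2)$-solution of all admissible problems (1) in $N$ iterations satisfies
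$$N\ge cN_*/\ln n .$$
This holds even when $Q$ is a ball, the constraints are affine, and the noise is additive and Gaussian.

*Proof.* Put $w=S^2/r$.

If $w\ge n^{3/2}$, then $N_*\le3\min\{n^2,w\}$, and Lemma 6 applies.

If $1\le w\le n^{3/2}$, then $N_*\le3nw^{1/3}$. Apply Corollary 1 with $k=\max\{32,\lfloor w^{1/3}\rfloor\}$. Either alternative gives $N=\Omega(nw^{1/3}/\ln n)$.

If $w\le1$, then $N_*\le3n$. Use zero noise, the ball of radius $\sqrt n$, and the constraint functions $\pm2(z_j-s_j)$ with uniform $s\in\{\pm1\}^n$. Each iteration has at most $2(2n+1)$ outcomes, and each output is correct for at most one $s$. The success probability is at most $(4n+2)^N2^{-n}$, so $N=\Omega(n/\ln n)$. ∎

## References

**[Brascamp, Lieb, 1976]** H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Functional Analysis* 22, 366–389.

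**[Bubeck et al., 2020]** S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*.

**[Davidson, Szarek, 2001]** K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

**[Dorn et al., 2026]** Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.

**[Gladin, Zaynullina, 2020]** E. L. Gladin, K. E. Zaynullina. Ellipsoid method for convex stochastic optimization in small dimension. arXiv:2011.04462.

**[Gladin et al., 2022]** E. L. Gladin, A. V. Gasnikov, E. S. Ermakova. Vaidya's method for convex stochastic optimization problems in small dimension. *Mathematical Notes* 112, 183–190.

**[Juditsky, Nemirovski, 2008]** A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.

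**[Kerger, 2026]** P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. Preprint (cited from memory).

**[Lee et al., 2018]** Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. *COLT*.

**[Lovász, Vempala, 2007]** L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 307–358.

**[Marsden et al., 2022]** A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*.

**[Marsden et al., 2025]** A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.

**[Obozov, Gasnikov, 2026]** M. Obozov, A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.

**[Protasov, 1996]** V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes* 59, 69–74.

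**[Tyurin et al., 2026]** A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872.
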